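# An elementary proof of a corrected risk bound for passive sampling with leverage scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

Giménez-Febrer, Pagès-Zamora and Santamaría stated a high-probability bound on the risk of kernel ridge regression when the training set is drawn according to leverage scores. That bound is false as printed, and its right-hand side can even be negative. This paper proves a corrected bound for the same estimator, with the same probability and a slightly weaker condition on the number of samples. Examples show that the changes in the form of the bound are needed. The proof rests on a difference of two squares and on the second derivative of the trace exponential. It invokes no matrix concentration theorem, and uses neither Lieb's concavity theorem nor the Golden–Thompson inequality.

*Keywords:* Kernel ridge regression; Leverage score; Matrix concentration; Passive sampling; Risk bound

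## 1. Introduction

When labels are expensive, a learning method must decide which inputs deserve one. Active schemes decide in rounds, guided by the labels collected so far, whereas passive schemes look at the inputs alone. A passive scheme for kernel ridge regression (KRR) is proposed in [1], where inputs are drawn with probabilities proportional to their leverage scores. The main result of that work, [1, Theorem 3], compares the risk of the resulting estimator with the risk attained when every input is labeled.

The analysis in [1] follows that of the Nyström method in [2,3]. Its probabilistic step is quoted from [3], which derives it from the matrix Bernstein inequality. The standard proof of that inequality [4,5] depends in turn on Lieb's concavity theorem. Other routes to matrix concentration use the Golden–Thompson inequality [6,7] or Stein's method of exchangeable pairs [8]. The elementary analysis of ridge regression in [9] avoids matrix concentration, but gives bounds in expectation only. For sketched linear ridge regression, [10] shows that keeping $s$ out of $N$ samples can multiply the variance by about $N/s$. The bound in [1] does not account for this effect.

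This paper shows that **[1, Theorem 3] is false as printed**, so what is proven here is a corrected statement. The correction adds no hypothesis and loses nothing in the probability. Its proof has two steps. A single semidefinite inequality controls the bias and the variance together. The event on which it holds is then obtained from a one-variable differential inequality and one use of Markov's inequality. Both steps are proven in full, and the references serve only as credit.

Section 2 treats the noiseless bound of [1], which also needs a correction. Section 3 expresses the risk of KRR for an arbitrary sampling matrix, and Section 4 gives the main theorem. Section 5 contains the counterexamples, and Section 6 concludes. Theorems 1–3 take the place of the theorems with the same numbers in [1].

**Notation.** All matrices are real, $e_i$ is the $i$th standard basis vector, $\mathbf 1$ is the all-ones vector, and $\log$ is the natural logarithm. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. In that case $\operatorname{Tr}(AC)\le\operatorname{Tr}(BC)$ for every $C\succeq0$, which is used without further mention.

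## 2. Noiseless sampling and reconstruction

Let $K\succeq0$ be the $N\times N$ kernel matrix of the inputs, and let $f=K\alpha$ be the function to be recovered. Its squared norm in the reproducing kernel Hilbert space is $\alpha^TK\alpha$. Given an $s\times N$ sampling matrix $S$ with $SKS^T$ invertible, the kernel interpolant of the samples $Sf$ is $T\alpha$, where $T=KS^T(SKS^T)^{-1}SK$ is the Nyström approximation.

It is claimed in [1, Theorem 1] that $\|f-T\alpha\|_1$ is at most the norm of $f$ times $\operatorname{Tr}(K-T)$. This fails for $N=2$, $K=I/4$, $S=e_1^T$ and $\alpha=2e_2$, where the norm is $1$, the error is $1/2$ and the trace is $1/4$. The trace instead controls the squared error, by the classical power function estimate [11, Ch. 11].

**Theorem 1.** *For every $i$, $|e_i^T(f-T\alpha)|^2\le(\alpha^TK\alpha)(K-T)_{ii}$. Hence*

$$\|f-T\alpha\|_2^2\le(\alpha^TK\alpha)\operatorname{Tr}(K-T).\tag{1}$$

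**Proof.** The matrix $\Pi=I-K^{1/2}S^T(SKS^T)^{-1}SK^{1/2}$ is an orthogonal projector, and $K-T=K^{1/2}\Pi K^{1/2}$. Apply the Cauchy–Schwarz inequality to $e_i^T(f-T\alpha)=(\Pi K^{1/2}e_i)^T(K^{1/2}\alpha)$, and sum over $i$. □

The rest of the paper does not depend on this result.

## 3. Sampling and reconstruction with noisy labels

Let $y=f+w$, where the noise $w$ has mean zero and covariance $\nu^2I$ and is independent of the sampling. For $\mu>0$ and any $s\times N$ matrix $S$, the KRR estimate and its risk are

$$\hat f=KS^T(SKS^T+\mu I)^{-1}Sy,\qquad R_\mu(S)=\mathbb E_w\|f-\hat f\|_2^2.\tag{2}$$

Define $H=K(K+\mu I)^{-1}$, which is symmetric with eigenvalues in $[0,1)$, together with

$$W=S^TS,\qquad P=H^{1/2}(I-W)H^{1/2},\qquad G=H^{1/2}(I-P)^{-1}H^{1/2}.\tag{3}$$

The inverse exists because $I-P\succeq I-H\succ0$. Appendix A shows that $f-\hat f=G(\mu\alpha-Ww)$, and therefore

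$$R_\mu(S)=\mu^2\alpha^TG^2\alpha+\nu^2\operatorname{Tr}(G^2W^2).\tag{4}$$

The factorization of $G$ is the one used in [1–3], and [10] has the analogue of (4) for linear models. When every input is labeled, $S=W=I$ and $G=H$.

## 4. Risk bound for passive sampling

### 4.1. Deterministic analysis of the risk

By (4), both parts of the risk can be handled by comparing $G^2$ with $H^2$. An upper bound on $G$ cannot simply be squared, since squaring does not preserve the semidefinite order. The next lemma provides the comparison. Throughout, $t\in(0,1)$ and

$$c=\frac1{(1-t)^2}-1=\frac{t(2-t)}{(1-t)^2}\ \ge\ 2t.$$

**Lemma 1.** *If all eigenvalues of $P$ lie in $[-3t,t]$, then*

$$G^2\preceq H^2+cH.\tag{5}$$

**Proof.** Let $\rho=1-t$ and $M=(I-P)^{-1}-\rho I$. For $x\in[-3t,t]$ we have $1-3t\le(1-x)^{-1}\le\rho^{-1}$, so the eigenvalues of $M$ lie in $[-2t,\rho^{-1}-\rho]$. Since $\rho^{-1}-\rho\ge2t$, it follows that $MHM\preceq M^2\preceq(\rho^{-1}-\rho)^2I$. Now $G-\rho H=H^{1/2}MH^{1/2}$, and so

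$$(1-\rho^2)(G^2-H^2)=(G-\rho H)^2-(H-\rho G)^2\preceq(G-\rho H)^2\preceq(\rho^{-1}-\rho)^2H.\tag{6}$$

The equality holds because the cross terms cancel. Dividing by $1-\rho^2$ gives (5). □

### 4.2. Leverage score sampling

Draw $s\ge1$ indices $i_1,\dots,i_s$ independently from a distribution $(p_1,\dots,p_N)$, and let the $k$th row of $S$ be $e_{i_k}^T/\sqrt{sp_{i_k}}$. Then

$$W=\sum_{k=1}^s\frac{e_{i_k}e_{i_k}^T}{sp_{i_k}},\tag{7}$$

whatever the order of the rows. The leverage scores are $l_i=H_{ii}$, and the effective dimension is $d_{\rm eff}=\operatorname{Tr}H$. Let $d>0$ be any number such that

$$l_i\le d\,p_i,\qquad i=1,\dots,N.\tag{8}$$

The setting of [1, Theorem 3] is $p_i=l_i/d_{\rm eff}$, in which one takes $d=d_{\rm eff}$. For $\delta\in(0,1]$, that theorem assumes

$$s\ge\Big(\frac{2d_{\rm eff}}{t^2}+\frac2{3t}\Big)\log\frac N\delta\tag{9}$$

and asserts that, with probability greater than $1-\delta$,

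$$R_\mu(S)\le R_\mu(I)+\frac{\mu t}{1-t}\|\alpha\|_2^2+\frac{\nu^2}{(1-t)^2}\operatorname{Tr}(S^TS-I).\tag{10}$$

This assertion is refuted in Section 5. To replace it, we first show that the hypothesis of Lemma 1 is likely to hold. The proof is in Appendix B.

**Theorem 2.** *Assume (8), and let $t\in(0,1)$ and $\delta\in(0,1]$. If*

$$s\ge\frac{2d}{t^2}\log\frac N\delta,\tag{11}$$

*then all eigenvalues of $P$ lie in $(-3t,t)$ with probability greater than $1-\delta$.*

The tail bound in [1, Theorem 2] is stated for the spectral norm, but its source [3] controls only the largest eigenvalue. A union bound over the two ends of the spectrum would change $N$ to $2N$ in (11). The asymmetric interval avoids this loss, and Lemma 1 tolerates it. Together they give the main result, proven in Appendix C.

**Theorem 3.** *Assume (8) and (11), with $t\in(0,1)$ and $\delta\in(0,1]$. With probability greater than $1-\delta$, simultaneously for all $\alpha$ and $\nu$,*

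$$R_\mu(S)\le R_\mu(I)+\frac{t(2-t)}{(1-t)^2}\big(\mu^2\alpha^TH\alpha+4\nu^2d\big)+\frac{\nu^2}{(1-t)^2}\operatorname{Tr}\big(H(S^TS-I)^2\big).\tag{12}$$

*In particular, this holds with $d=d_{\rm eff}$ for leverage score sampling under (9).*

Since $H\preceq I$ and $\mu H\preceq K$, the bias term in (12) is at most $c\min\{\mu^2\|\alpha\|_2^2,\ \mu\,\alpha^TK\alpha\}$. Thus (12) implies the printed inequality (10) when $\nu=0$ and $\mu\le(1-t)/(2-t)$.

As in (10), the last trace can be computed before any label is requested. For $p_i>0$, the entry $W_{ii}$ has mean $1$ and variance $(1-p_i)/(sp_i)$. By (8), the mean of that trace is therefore at most $d(N-1)/s$.

**Remark 1.** The experiments in [1] sample according to scores $l_i(\gamma)=(K(K+\gamma I)^{-1})_{ii}$ with a tunable $\gamma>0$, although the identity $\sum_il_i=\|V\|_F^2$ used in its analysis requires $\gamma=\mu$. Comparing eigenvalues gives $l_i\le\max\{1,\gamma/\mu\}\,l_i(\gamma)$. Hence Theorem 3 covers every $\gamma$, with $d=\max\{1,\gamma/\mu\}\sum_il_i(\gamma)$.

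**Remark 2.** The variance is written in [1, Appendix C] as $\nu^2\operatorname{Tr}(G^2W)$, in the present notation. This differs from (4), and corresponds to adding white noise after the samples have been weighted. In that model, (12) holds even without its last term; see Appendix C. Examples 1 and 2 below refute (10) in both models.

## 5. Counterexamples

All the examples use $p_i=l_i/d_{\rm eff}$ and satisfy (9).

**Example 1 (the printed bound can be negative).** Take $K=\operatorname{diag}(1,1/9999)$, $\alpha=\mathbf 1$, $\mu=\nu=1$ and $t=\delta=1/2$. Then $H=\operatorname{diag}(1/2,10^{-4})$ and the right-hand side of (9) is below $7.4$, so $s=8$ is allowed. With probability $1.0002^{-8}>0.998$ only the first input is drawn, and $W=\operatorname{diag}(1.0002,0)$. The right-hand side of (10) is then

$$(0.5+2\cdot10^{-8})+2+4(-0.9998)<0.$$

A risk is nonnegative, so (10) holds with probability less than $0.002$. The claimed probability is greater than $1/2$.

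**Example 2 (the bias term must scale as $\mu^2$).** Take $N=2$, $K=\mu I$, $\alpha=\mathbf 1$ and $\nu=0$. Then $d_{\rm eff}=1$ for every $\mu$, and $G=(I+W)^{-1}$. Fix an odd $s$ satisfying (9). Every sample gives $W=\operatorname{diag}(1+u,1-u)$ with $1/s\le|u|\le1$, so

$$R_\mu(S)-R_\mu(I)=\mu^2\Big(\frac{8+2u^2}{(4-u^2)^2}-\frac12\Big)\ge\frac{\mu^2}{8s^2}.$$

For large $\mu$, (10) fails with probability one.

**Example 3 (the last term of (12) is needed).** Take $K=\mathbf 1\mathbf 1^T$, $\alpha=e_1$ and $\nu>0$. Then $H=h\mathbf 1\mathbf 1^T/N$ with $h=d_{\rm eff}=N/(N+\mu)$, and the sampling is uniform. Every sample has $\operatorname{Tr}(W-I)=0$, so $P=0$ and $G=H$. Since $H^2=hH$ and $\operatorname{Tr}W^2\ge N^2/s$, (4) gives

$$R_\mu(S)-R_\mu(I)=h\nu^2\operatorname{Tr}\big(H(W-I)^2\big)\ge h^2\nu^2\Big(\frac Ns-1\Big).$$

Condition (9) allows $s=O(\log N)$. The excess risk is then unbounded as $N$ grows, while the excess permitted by (10) stays constant. So no change of constants repairs (10). The example also attains the last term of (12) up to the factor $h(1-t)^2$, which can be arbitrarily close to one.

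**Example 4 (the term in $\nu^2d$ cannot be deleted).** Take $K$, $\mu$, $\nu$ and $t$ as in Example 1, with $\alpha=0$ and $\delta<1/2$, and put $u=W_{11}-1$. Since $\operatorname{Tr}(HW)=d_{\rm eff}$, we have $W_{22}-1=-l_1u/l_2$. Also, $(GW)_{ii}=l_iW_{ii}/(1-l_i+l_iW_{ii})$. Expanding (4) at $u=0$ gives

$$R_\mu(S)-R_\mu(I)=2l_1\big(l_1(1-l_1)-l_2(1-l_2)\big)u+O(u^2),$$

with a positive linear coefficient, whereas the last term of (12) is $O(u^2)$. As $s\to\infty$, $u$ tends to zero in probability and is positive with probability tending to $1/2$. Without the term in $\nu^2d$, the bound would therefore fail with probability greater than $\delta$. The constant $4$ is not claimed to be optimal.

These failures trace back to three steps in [1, Appendix C]. Its equation (50) applies the triangle inequality to squared norms, the step before (52) omits the square of an eigenvalue, and (54) treats $S^TS-I$ as positive semidefinite.

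## 6. Conclusions

The risk bound printed in [1] does not hold, but a bound of the same kind holds under the same hypotheses and with the same probability. Its bias term scales as $\mu^2$, and its variance term involves the squared deviation of the sampling weights from one. The whole proof, including the concentration step, needs only the spectral theorem, one-variable calculus and Markov's inequality.

## Appendix A. Derivation of the risk

From the definitions,

$$WK+\mu I=\big(I-(I-W)H\big)(K+\mu I),\qquad H^{1/2}\big(I-(I-W)H\big)=(I-P)H^{1/2}.$$

Therefore

$$G(WK+\mu I)=H(K+\mu I)=K.\tag{13}$$

Multiplying on the right by $S^T$ gives $GS^T(SKS^T+\mu I)=KS^T$, so (2) reads $\hat f=GWy$. Using (13) again,

$$f-\hat f=(K-GWK)\alpha-GWw=G(\mu\alpha-Ww).$$

The expected squared norm of this vector is (4).

## Appendix B. Proof of Theorem 2

The inequality in the next lemma is known: it follows from Lieb's theorem as in [4]. Here it is proven directly. The second-derivative estimate is standard [12,13], and the scalar bound behind it also underlies the trace inequality of [8].

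**Lemma 2.** *Let $B$ be a fixed symmetric matrix, and let $X$ be a random symmetric matrix with $0\preceq X\preceq I$. For every real $\theta$,*

$$\mathbb E\operatorname{Tr}e^{B+\theta X}\le\operatorname{Tr}e^{B+(e^\theta-1)\mathbb EX}.\tag{14}$$

**Proof.** For a symmetric $Y$, let $g(u)=\operatorname{Tr}e^A$ with $A=B+uY$. Differentiating the power series gives $g'(u)=\operatorname{Tr}(Ye^A)$. In an orthonormal eigenbasis of $A$, with eigenvalues $a_i$,

$$g''(u)=\sum_{k\ge1}\frac1{k!}\sum_{m=0}^{k-1}\operatorname{Tr}(YA^mYA^{k-1-m})=\sum_{i,j}Y_{ij}^2\,\frac{e^{a_i}-e^{a_j}}{a_i-a_j},$$

where the quotient is read as $e^{a_i}$ if $a_i=a_j$. The quotient is the average of the convex function $e^x$ between $a_i$ and $a_j$, so it lies between $0$ and $(e^{a_i}+e^{a_j})/2$. Hence

$$0\le g''(u)\le\operatorname{Tr}(Y^2e^A).\tag{15}$$

Take $Y=X$. Since $X^2\preceq X$, (15) gives $g''\le g'$, so $e^{-u}g'(u)$ is nonincreasing. Thus $g'(u)\le e^ug'(0)$ for $u\ge0$, and the reverse inequality holds for $u\le0$. Integrating gives $g(\theta)\le g(0)+(e^\theta-1)g'(0)$ for either sign of $\theta$. Taking expectations, with $Z=(e^\theta-1)\mathbb EX$,

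$$\mathbb E\operatorname{Tr}e^{B+\theta X}\le\operatorname{Tr}e^B+\operatorname{Tr}(Ze^B)\le\operatorname{Tr}e^{B+Z}.$$

The last step is $g(0)+g'(0)\le g(1)$ for $Y=Z$, which holds because $g''\ge0$. □

We now prove Theorem 2 by the Laplace transform method of [6]. If $N=1$, then $W=I$ and $P=0$, so assume $N\ge2$. Let

$$v_i=H^{1/2}e_i,\qquad X_k=\frac{v_{i_k}v_{i_k}^T}{d\,p_{i_k}},\qquad\lambda=\frac sd,\qquad q=e^{\lambda t^2/2}.$$

By (11), $q\ge N/\delta\ge2$. Since $\|v_i\|_2^2=l_i$, (8) shows that $0\preceq X_k\preceq I$, and that $v_i=0$ whenever $p_i=0$. Hence $\mathbb EX_k=H/d$. Moreover, (7) gives $\lambda P=\lambda H-\sum_kX_k$. Apply Lemma 2 to each $X_k$ in turn, conditionally on those that remain. This yields

$$\mathbb E\operatorname{Tr}e^{-\theta\lambda P}\le\operatorname{Tr}e^{\lambda(e^\theta-1-\theta)H}\le Ne^{\lambda(e^\theta-1-\theta)}.$$

Since $e^{-t}-1+t\le t^2/2$ and $e^t-1-t\le t^2$, the choices $\theta=-t$ and $\theta=t$ give

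$$\mathbb E\operatorname{Tr}e^{\lambda tP}\le Nq,\qquad\mathbb E\operatorname{Tr}e^{-\lambda tP}\le Nq^2.\tag{16}$$

Both ends of the spectrum are detected by the nonnegative function

$$\phi(x)=2\cosh\big(\lambda t(x+t)\big)-2=q^2e^{\lambda tx}+q^{-2}e^{-\lambda tx}-2.$$

(Subtracting low-order terms from an exponential test function is a device also used in [14].) By (16), $\mathbb E\operatorname{Tr}\phi(P)\le N(q^3-1)$. If $P$ has an eigenvalue $x$ outside $(-3t,t)$, then $|x+t|\ge2t$, and

$$\operatorname{Tr}\phi(P)\ge\phi(x)\ge q^4+q^{-4}-2>q(q^3-1).$$

By Markov's inequality, this happens with probability less than $N/q\le\delta$. □

## Appendix C. Proof of Theorem 3

Work on the event of Theorem 2, which does not depend on $\alpha$ or $\nu$. Substituting (5) into (4) gives

$$R_\mu(S)-R_\mu(I)\le c\mu^2\alpha^TH\alpha+\nu^2\Big[\operatorname{Tr}\big(H^2(W^2-I)\big)+c\operatorname{Tr}(HW^2)\Big].\tag{17}$$

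Let $D=W-I$. Summing (8) gives $\operatorname{Tr}H\le d$. From (7), (8) and $-P\preceq3tI$,

$$\operatorname{Tr}(HW)=\sum_{k=1}^s\frac{l_{i_k}}{sp_{i_k}}\le d,\qquad\operatorname{Tr}(H^2D)=-\operatorname{Tr}(HP)\le3td.\tag{18}$$

Now $W^2-I=D^2+2D$, $W^2\preceq D^2+2W$ and $H^2\preceq H$. The bracket in (17) is therefore at most

$$(1+c)\operatorname{Tr}(HD^2)+6td+2cd-c\operatorname{Tr}H-6t(d-\operatorname{Tr}H),$$

where the two subtracted terms come from keeping the exact forms $W^2=D^2+2W-I$ and $\operatorname{Tr}(H^2D)\le3t\operatorname{Tr}H$. Since $6t-c\le2c$ and $0\le\operatorname{Tr}H\le d$, this expression satisfies

$$(1+c)\operatorname{Tr}(HD^2)+2cd+(6t-c)\operatorname{Tr}H\le\frac{\operatorname{Tr}(HD^2)}{(1-t)^2}+4cd,$$

which proves (12). □

In the noise model of Remark 2, $W$ replaces $W^2$ in (4) and (17). By (18), the bracket is then at most $(3t+c)d\le4cd$.
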